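\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\diff}{\,\mathrm{d}}

\begin{document}

\title{On a multiplicative Efron--Stein inequality and the extremality of the Marshall Olkin distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove a sharp multiplicative form of the Efron--Stein inequality for arbitrary events in arbitrary product spaces, and we determine all cases of equality. We deduce that, among all cyclically invariant statistics of an iid sample, the maximum or the minimum gives the largest variance of the sliding blocks empirical distribution function, at every level, block length and sample size. The bound is given by the Marshall Olkin copula. It is applied to find the smallest possible gain of sliding over disjoint blocks when a probability is estimated from a mixing time series.
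\end{abstract}

\section{Introduction}
\label{sec:intro}

Let $X_1,X_2,\dots$ be independent and identically distributed (iid), fix a block length $r\ge2$, and write $W_t=(X_{t+1},\dots,X_{t+r})$. If the observations are real with a continuous distribution, then for $0\le j\le r$ the maxima of $W_0$ and $W_j$ have the copula of \citet{MO67},
\[
C_{\phi,\phi}(u,v)=\min(u^{1-\phi}v,\,uv^{1-\phi}),\qquad \phi=1-j/r .
\]
\citet{BS24} computed the maximal correlation coefficient of the Marshall Olkin family, which here equals the overlap $\phi$. From it they derived the inequality of \citet{ZVB21}, by which sliding block maxima never have a larger asymptotic variance than disjoint ones.

The same bound $\phi$ holds for the maximal correlation of $T(W_0)$ and $T(W_j)$ for every symmetric statistic $T$ \citep{DKS01,Yu08,CC24}. The maximum is thus a most dependent statistic in this sense, but so is the sum, and the bound leaves open how much is gained by sliding. We therefore ask a finer question, in the spirit of the Gaussian noise stability theorem of \citet{Bor85}: if the probability of the event $\{T(W_t)\le x\}$ is fixed, which statistic makes these events most dependent?

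The answer rests on our main result, which needs neither symmetry nor identical distributions. Let $X=(X_1,\dots,X_k)$ have independent components, and let $X^{(i)}$ be $X$ with its $i$th component replaced by an independent copy. In Section~\ref{sec:product} we prove that
\begin{equation}\label{eq:main}
\prod_{i=1}^k \Prob\big(X^{(i)}\in A \mid X\in A\big)\le \Prob(X\in A)
\qquad\text{whenever }\Prob(X\in A)\ge 1/2 .
\end{equation}
Every product set gives equality. The inequality of \citet{ES81} for events is the linearization of \eqref{eq:main}. The entropy method for isoperimetry in product spaces \citep[Chapter~4]{BLM13}, see also \citet{DS24}, yields a weaker statement, in which each factor is replaced by the geometric mean of $\Prob(X^{(i)}\in A\mid X)$ over $A$.

In Section~\ref{sec:mo} we apply \eqref{eq:main} to overlapping blocks. Suppose that $T$ is invariant under cyclic shifts of its arguments and has a continuous distribution, and let $C_j$ be the copula of $(T(W_0),T(W_j))$. We show that
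\begin{equation}\label{eq:copula}
\sum_{j=1}^{\ell} C_j(u,u)\le\sum_{j=1}^{\ell} C_{1-j/r,\,1-j/r}(u,u)
\qquad (1\le \ell<r,\ 1/2\le u\le 1).
\end{equation}
For $u\le1/2$, the minimum takes the place of the maximum. For symmetric $T$ and $u\ge0.95$, we prove that \eqref{eq:copula} even holds term by term. We do not know whether this is so for all $u\ge 1/2$.

The closest earlier work is in extremal combinatorics, where a symmetric event appears as a uniform hypergraph. For symmetric $A$ and iid components, \eqref{eq:main} is the continuous form of the Kleitman--West problem. The case $k=2$ goes back to \citet{AK78}, the continuous problem was treated by \citet{Har91}, and asymptotics for the discrete problem were recently obtained by \citet{Zen26}. The largest lag $j=r-1$ corresponds to maximizing the sum of squared degrees, which is done in \citet{Deg26}. We claim no novelty for these special cases, and we do not use them. Dropping symmetry is essential for \eqref{eq:copula}: even for symmetric $T$, its proof applies \eqref{eq:main} to groups of observations of unequal sizes.

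The consequences for the sliding blocks method, for iid samples and for mixing time series, are given in Section~\ref{sec:extremes}.

\section{The multiplicative Efron--Stein inequality}
\label{sec:product}

Let $\mu=\mu_1\otimes\dots\otimes\mu_k$ be a product probability measure on $\Omega_1\times\dots\times\Omega_k$, let $X\sim\mu$, and let $f=\ind_A$ for a measurable set $A$. Put $a=\E f$ and $b=a\vee(1-a)$. Let $E_i$ denote integration over the $i$th variable, let $L_i=\mathrm{Id}-E_i$, and let $\|\cdot\|$ be the norm of $L^2(\mu)$. The influence of the $i$th variable is
\[
I_i=\|L_if\|^2=\tfrac12\,\Prob\{f(X)\ne f(X^{(i)})\}=\Prob(X\in A,\,X^{(i)}\notin A).
\]
Neither $b$ nor $I_i$ changes if $A$ is replaced by its complement. A \emph{box} is a measurable set of the form $Q_1\times\dots\times Q_k$. For $a\ge1/2$, the following inequality is \eqref{eq:main}.

\begin{theorem}\label{theo:main}
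For every measurable set $A$,
\[
\prod_{i=1}^k\Big(1-\frac{I_i}{b}\Big)\le b .
\]
Equality holds if and only if $A$ or its complement is, up to a null set, a box of probability $b$.
\end{theorem}

For a box of probability $b$, the $i$th factor equals $\mu_i(Q_i)$. Hence the theorem identifies all coordinatewise minimal influence vectors $(I_1,\dots,I_k)$ of events of a given probability. If all influences agree, for instance under a transitive group of symmetries, it gives $\sum_i I_i\ge kb(1-b^{1/k})$. This additive bound is false in general, as events that depend on one variable show.

The threshold $1/2$ in \eqref{eq:main} cannot be lowered. If $k=2$ and $A$ is the complement of a box whose sides have probabilities $s,t\in(0,1)$, then the left-hand side of \eqref{eq:main} minus the right-hand side is $st(2st-1)(1-s)(1-t)/(1-st)^2$.

Throughout the proof, we write
\[
p_i=I_i/b,\qquad q_i=1-p_i,\qquad u_i=p_i/q_i,\qquad \Phi(f,\mu)=b^{-1}\prod_{i=1}^k q_i .
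\]
Note that $p_i\le 1/2$, since $I_i\le\Var f=b(1-b)$. We have to show that $\Phi\le1$, and we use two operations on $(f,\mu)$.

The first is \emph{merging}: two variables $X_i,X_j$ are regarded as one. As $\mathrm{Id}-E_iE_j=L_i+L_j-L_iL_j$, the new variable has influence $I_i+I_j-\|L_iL_jf\|^2$. Thus merging does not increase $\Phi$ if and only if
\begin{equation}\label{eq:merge}
\|L_iL_jf\|^2\le p_iI_j .
\end{equation}
The second is \emph{reweighting}: for $H\subset\Omega_j$ with $\mu_j(H)>0$ and for $0\le t\le\mu_j(H)$, the measure $\mu_j$ is replaced by the probability measure $(1+t)\mu_j-t\mu_j(\,\cdot\mid H)$.

We call $(f,\mu)$ \emph{critical} if $k\ge2$, all influences are positive, $\Phi(f,\mu)\ge1$, and no merging or reweighting increases $\Phi$. The second of the next two lemmas describes critical pairs, and the first is needed in its proof.

\begin{lemma}\label{lem:gini}
Let $Z,Z'$ be iid with mean zero and variance $w$, and let $|Z|\le d$ for some $d>0$. Then $w\le\gamma\,(d+w/d)$, where $\gamma=\E|Z-Z'|/2$.
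\end{lemma}

\begin{proof}
By scaling, we may take $d=1$. Then $|Z-Z'|\le1-ZZ'$, so that
\[
2w=\E(Z-Z')^2\le2\gamma-\E\big[|Z-Z'|ZZ'\big].
\]
Write $|Z-Z'|=\int(\ind\{Z'\le t<Z\}+\ind\{Z\le t<Z'\})\diff t$. Since $\E Z=0$, the Cauchy--Schwarz inequality gives
\[
-\E\big[|Z-Z'|ZZ'\big]=2\int\Cov(Z,\ind\{Z>t\})^2\diff t\le2w\int\Prob(Z>t)\,\Prob(Z\le t)\diff t=2w\gamma .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:critical}
Let $(f,\mu)$ be critical. Then, after replacing $f$ by $1-f$ if necessary, we have $\E f=b$, and there are an index $j$ and a set $H\subset\Omega_j$ with $\mu_j(H)>0$ such that $f=0$ almost surely on $\{X_j\in H\}$.
\end{lemma}

\begin{proof}
Let $j$ be an index of smallest influence, and write $p,q,u$ for $p_j,q_j,u_j$. Put
\[
P=\sum_{i\ne j}p_i,\qquad \pi=\prod_{i\ne j}q_i,\qquad \lambda=\sum_{i<l,\ i,l\ne j}p_ip_l,\qquad U=\sum_{i=1}^ku_i .
\]
From $\Phi\ge1$ and $k\ge 2$ we get $q^2\ge q\pi\ge b\ge1/2$. It follows that
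\begin{equation}\label{eq:apriori}
0<p<0.3,\qquad P\le\log(1/\pi)\le\log2,\qquad \lambda\le P^2/2<1/4 .
\end{equation}
Let $g(x)=\E[f\mid X_j=x]$ and $w=\Var g(X_j)$. Let $d$ be the essential supremum of $|g-a|$, and put $z=b-d\ge0$.

\emph{Step 1. We show that $d>0$ and}
\begin{equation}\label{eq:z}
z<q(1-U).
\end{equation}
Let $f=\sum_Sf_S$ be the Hoeffding decomposition, and let $s=w/I_j$. By \eqref{eq:merge},
\[
I_j-w=\sum_{S\ni j,\,|S|\ge2}\|f_S\|^2\le\sum_{i\ne j}\|L_iL_jf\|^2\le PI_j .
\]
Hence $s\ge1-P>0$, and in particular $d>0$. Bonferroni's inequality $\pi\le1-P+\lambda$ now yields $qs\ge q\pi-q\lambda\ge b-q\lambda$.

On the other hand, $\E|g(X_j)-g(X_j')|/2\le I_j$ for an independent copy $X_j'$ of $X_j$. Lemma~\ref{lem:gini} therefore gives $s\le d+w/d\le2d$. Inserting $w=sbp$, we find
\[
qs=s-sp\le d+sp\,\frac{b-d}{d}\le d+2pz=b-(1-2p)z .
\]
Together with $q^2=(1-2p)+p^2$, the two bounds on $qs$ give
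\begin{equation}\label{eq:z1}
z\le\frac{q\lambda}{1-2p}=\frac{\lambda}{q}+\frac{\lambda p^2}{q(1-2p)}<\frac\lambda q+p(1-2p).
\end{equation}
The last step uses $\lambda p<0.075<0.112<q(1-2p)^2$, which follows from \eqref{eq:apriori}. Finally, $1+u_i=1/q_i$ and $u_i\ge p_i/q$, so that
\[
2q\ge\frac1\pi=\prod_{i\ne j}(1+u_i)\ge1+U-u+\frac{\lambda}{q^2}.
\]
This rearranges to $q(1-U)\ge\lambda/q+p(1-2p)$, and \eqref{eq:z} follows from \eqref{eq:z1}.

\emph{Step 2. We reweight.} By Step 1, there is a set $H$ of positive measure on which $g-a$ is non-zero and of constant sign, and on which $b-|g-a|<q(1-U)$. Passing to $1-f$ if necessary, we may assume that $g<a$ on $H$. For $x\in H$, put
\[
y=g(x),\qquad e=a-y>0,\qquad v=b-e\in\big[0,\,q(1-U)\big).
\]
Let $\nu=\mu_j(\,\cdot\mid H)$, replace $\mu_j$ by $(1+t)\mu_j-t\nu$, and denote right derivatives at $t=0$ by a dot. Then $\dot b=\sigma\int e\diff\nu$, where $\sigma=1$ if $a\ge1/2$ and $\sigma=-1$ otherwise.

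Let $f_x$ be the section of $f$ at $X_j=x$, let $I_i^x$, $i\ne j$, be its influences, and let $D^x=\Prob\{f_x(X)\ne f(X)\}$. For $i\ne j$, the influence $I_i=\int I_i^x\,\mu_j(\mathrm dx)$ is linear in $\mu_j$, while $I_j=\frac12\iint\Prob(f_x\ne f_{x'})\,\mu_j(\mathrm dx)\mu_j(\mathrm dx')$ is quadratic. Hence
\[
\dot I_i=I_i-\int I_i^x\diff\nu\quad(i\ne j),\qquad \dot I_j=2I_j-\int D^x\diff\nu .
\]
We differentiate $\log\Phi=\sum_i\log(b-I_i)-(k+1)\log b$ and use $b/(b-I_i)=1+u_i$ and $(1+u_i)I_i=bu_i$. This gives
\[
b\,\dot\Phi/\Phi=-(1-U)\dot b-b(U+u)+\int\Big\{\sum_{i\ne j}(1+u_i)I_i^x+(1+u)D^x\Big\}\diff\nu .
\]
Here $u_i\ge u$ and $D^x\ge e$, and the Efron--Stein inequality gives $\sum_{i\ne j}I_i^x\ge\Var f_x=y(1-y)$. Since $\dot\Phi\le0$ by criticality, we obtain
\begin{equation}\label{eq:Gamma}
\int\Gamma\diff\nu\le0,\qquad\text{where }\ \Gamma=-\sigma(1-U)e-b(U+u)+(1+u)\{y(1-y)+e\}.
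\end{equation}

Suppose that $\sigma=-1$. Then $b>1/2$ and $y=1-b-e$, so $y(1-y)=v(1-v)-2e(2b-1)$ and
\[
\Gamma=v(1-U-v/q)+2e\big\{1-U-(1+u)(2b-1)\big\}.
\]
The first term is non-negative by the choice of $H$. The second is positive, because $1+u<1+U\le\prod_i(1+u_i)\le1/b$ implies $1-U\ge(2b-1)/b>(1+u)(2b-1)$. This contradicts \eqref{eq:Gamma}.

Therefore $\sigma=1$, that is, $a=b$ and $y=v$. Now $\Gamma=v(1-U-v/q)$, which is positive unless $v=0$. By \eqref{eq:Gamma}, $g=0$ almost everywhere on $H$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{theo:main}]
We first record an invariance. If $\E f\ge1/2$, then
\[
\Phi=(\E f)^{-(k+1)}\prod_{i=1}^k\|E_if\|^2 .
\]
Suppose in addition that $f=0$ almost surely on $\{X_j\in H\}$, and condition $\mu_j$ on the complement of $H$, which has mass $m>0$, say. This divides $\E f$ and $\|E_if\|^2$, $i\ne j$, by $m$, and it divides $\|E_jf\|^2$ by $m^2$. So \emph{deleting $H$ leaves $\Phi$ unchanged}. Dropping a variable of zero influence does not change $\Phi$ either, and $\Phi=1$ when $k=1$.

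Suppose that $\Phi>1$ for some example with finite spaces $\Omega_i$. Among such examples, choose one with $k$ minimal and, subject to this, with $\sum_i|\Omega_i|$ minimal. Keeping $f$ fixed, choose $\mu$ to maximize the continuous function $\Phi(f,\cdot)$ over the compact set of product measures. By minimality, $k\ge2$, all influences are positive, and every merging leads to a value $\Phi\le1$. Hence $(f,\mu)$ is critical. Deleting the set $H$ of Lemma~\ref{lem:critical} gives a smaller example with the same value of $\Phi$, a contradiction.

This proves the inequality on finite spaces, and hence for finite unions of boxes in arbitrary spaces. Every measurable set can be approximated in measure by such unions, and $\Phi$ is continuous under this approximation. So $\Phi\le1$ in general.

Boxes of probability $b$ and their complements give equality. Conversely, let $\Phi(f,\mu)=1$ with $f$ not almost surely constant. Then the conclusion of Lemma~\ref{lem:critical} holds. Indeed, drop the variables of zero influence. If one variable remains, the conclusion is trivial, and otherwise the pair is critical by the inequality just proved.

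Replace $f$ by $1-f$ if the lemma requires it. Put $Q_i=\{x:\E[f\mid X_i=x]>0\}$ and $Q=Q_1\times\dots\times Q_k$. Then $f=0$ almost surely outside $Q$, and $\mu(Q)<1$. Under $\mu(\,\cdot\mid Q)$ we still have $\Phi=1$, the mean of $f$ is $b/\mu(Q)>1/2$, and all sections of $f$ have positive mean. The conclusion of Lemma~\ref{lem:critical} thus fails for this pair, so $f$ must be almost surely constant on $Q$. Hence $f=\ind_Q$ almost surely.
\end{proof}

The theorem extends from events to bounded random variables.

\begin{corollary}
If $h$ is measurable and $|h-\E h(X)|\le1$, then
\[
\{1+\Var h(X)\}\prod_{i=1}^k\Big\{1-\tfrac12\E|h(X)-h(X^{(i)})|\Big\}\le1 .
\]
\end{corollary}

\begin{proof}
Add an independent variable $X_0$ that is uniform on $[-1,1]$, and apply Theorem~\ref{theo:main} to the event $\{X_0\le h(X)-\E h(X)\}$. It has probability $1/2$, and its influences are $I_0=\{1-\Var h(X)\}/4$ and $I_i=\E|h(X)-h(X^{(i)})|/4$.
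\end{proof}

\section{The extremality of the Marshall Olkin distribution}
\label{sec:mo}

Let $X_1,X_2,\dots$ be iid in a measurable space $\mathcal X$, let $r\ge2$, and let $W_t$ be as in Section~\ref{sec:intro}. A measurable set $A\subset\mathcal X^r$ is called \emph{cyclic} if it is invariant under $(x_1,\dots,x_r)\mapsto(x_2,\dots,x_r,x_1)$, and \emph{symmetric} if it is invariant under all permutations of the coordinates. Periodogram ordinates, circular autocovariances and circular scan statistics define events that are cyclic but in general not symmetric.

With $a=\Prob(W_0\in A)$ and $b=a\vee(1-a)$, put
\[
c_j=\Cov\{\ind_A(W_0),\ind_A(W_j)\},\qquad c_j^*=C_{1-j/r,\,1-j/r}(b,b)-b^2=b^{1+j/r}-b^2
\]
for $0\le j\le r$. If $A$ or its complement is a cube $Q^r$ of probability $b$, such as $\{\max_ix_i\le x\}$, then $c_j=c_j^*$ for all $j$. Inequality \eqref{eq:copula} is the case $w_j=\ind\{j\le\ell\}$ of the next result.

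\begin{theorem}\label{theo:lags}
Let $A$ be cyclic and let $w_1\ge\dots\ge w_{r-1}\ge w_r=0$. Then
\[
\sum_{j=1}^{r-1}w_jc_j\le\sum_{j=1}^{r-1}w_jc_j^* .
\]
If $w_1>w_2$, equality holds if and only if $A$ or its complement is, up to a null set, a cube of probability $b$.
\end{theorem}

\begin{proof}
We may assume that $a=b$. Let $f=\ind_A$ and $S_j=c_j+b^2$. As $A$ is cyclic,
\[
f(W_j)=f(X_{r+1},\dots,X_{r+j},X_{j+1},\dots,X_r).
\]
Hence $S_j=\|E_1\cdots E_jf\|^2$, which is positive and non-increasing in $j$. Any other $j$ consecutive variables give the same value. Put $D_j=\log(b^{1+j/r}/S_j)$, so that $D_0=0$.

Let $n_1,\dots,n_k$ be positive integers with sum $r$. Split $W_0$ into consecutive groups of these sizes, and regard each group as one variable. Theorem~\ref{theo:main} gives $\prod_i(S_{n_i}/b)\le b$, that is,
\begin{equation}\label{eq:composition}
D_{n_1}+\dots+D_{n_k}\ge0 .
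\end{equation}

We average \eqref{eq:composition} over random group sizes. These are the jumps of the location of a sliding maximum, and the computation of their law follows the analysis of winnowing by \citet{SWA03}. Fix $1\le\ell<r$. Let $V_1,\dots,V_r$ be iid uniform variables, extended periodically to all integer indices, and let $\tau(t)$ be the index of the largest of $V_{t+1},\dots,V_{t+\ell}$. Then $\tau(t+r)=\tau(t)+r$, so the increments $\Delta_t=\tau(t+1)-\tau(t)$, $1\le t\le r$, sum to $r$.

The variables $V_{t+1},\dots,V_{t+\ell+1}$ are iid, because $\ell+1\le r$. If their maximum is at neither end, then $\Delta_t=0$. Given that it is at the left end, or given that it is at the right end, $\Delta_t$ is uniform on $\{1,\dots,\ell\}$. Thus $\Prob(\Delta_t=j)=2/\{\ell(\ell+1)\}$ for $1\le j\le\ell$. Applying \eqref{eq:composition} to the non-zero increments and taking expectations, we get
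\[
0\le\E\sum_{t=1}^rD_{\Delta_t}=\frac{2r}{\ell(\ell+1)}\sum_{j=1}^{\ell}D_j .
\]
Now $c_j^*-c_j=S_j\{\exp(D_j)-1\}\ge S_jD_j$, and $w_jS_j$ is non-increasing. Summation by parts yields
\[
\sum_{j=1}^{r-1}w_j(c_j^*-c_j)\ge\sum_{\ell=1}^{r-1}(w_\ell S_\ell-w_{\ell+1}S_{\ell+1})\sum_{j=1}^{\ell}D_j\ge0 .
\]
If $w_1>w_2$, equality forces $D_1=0$. This is equality in Theorem~\ref{theo:main} with $k=r$, so $A$ or its complement is a box of probability $b$. By cyclic invariance, its sides agree up to null sets.
\end{proof}

For symmetric events in the tails, which are the events of interest in extreme value statistics, no averaging over the lags is needed.

\begin{theorem}\label{theo:tail}
Let $A$ be symmetric and $b\ge0.95$. Then $c_j\le c_j^*$ for all $1\le j<r$.
\end{theorem}

The proof compares the rare event with the complement of a cube that is read off from its Hoeffding projection, an idea in the spirit of \citet{FKN02}.

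\begin{proof}
Let $h$ be the indicator of the less likely of $A$ and its complement, so that $\varepsilon=\E h\le0.05$. Put $\zeta=j/r$ and $\rho=1-\zeta$. On bounded symmetric functions, define the symmetric bilinear form
\[
\Psi(\varphi,\varphi')=\frac{\rho\Cov\{\varphi(W_0),\varphi'(W_0)\}-\Cov\{\varphi(W_0),\varphi'(W_j)\}}{\rho\zeta}.
\]
Let $V_l(\varphi)$ be the variance of the part of order $l$ in the Hoeffding decomposition of $\varphi$. Then $\Cov\{\varphi(W_0),\varphi(W_j)\}=\sum_{l\ge1}V_l(\varphi)\binom{r-j}{l}/\binom rl$. The coefficient equals $\rho$ for $l=1$ and is at most $\rho^2$ for $l\ge2$, whence
\begin{equation}\label{eq:Psi}
\Psi(\varphi,\varphi)\ge\Var\varphi-V_1(\varphi).
\end{equation}
The assertion is equivalent to $\Psi(h,h)\ge\psi(\varepsilon)$, where
\[
\psi(t)=\frac{\rho(1-t)+\zeta(1-t)^2-(1-t)^{1+\zeta}}{\rho\zeta}.
\]
We have $\psi(0)=\psi'(0)=0$ and $\psi''(t)=\{2-(2-\rho)(1-t)^{-\rho}\}/\rho$. Since $1\le(1-t)^{-\rho}\le1+\rho t/(1-t)$, we get $3/4\le\psi''\le1$ on $[0,1/9]$, and so
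\begin{equation}\label{eq:psi}
3t/4\le\psi'(t)\le t\qquad(0\le t\le1/9).
\end{equation}

\emph{Step 1. The comparison event.} Let $g(x)=\E[h\mid X_1=x]$ and $H=\{g>1/2\}$. Let $K$ be the number of coordinates that lie in $H$, and put
\[
B=\ind\{K\ge1\},\qquad \varphi=h-B,\qquad m=\E K,\qquad \eta=\E B,\qquad \alpha=\E|\varphi| .
\]
Then $\Psi(B,B)=\psi(\eta)$. From $m(1/2-\varepsilon)^2\le V_1(h)\le\varepsilon$ we get $m<1/4$. Moreover,
\[
m/2\le\E[hK]\le\E[hB]+m-\eta\qquad\text{and}\qquad m-\eta\le m^2/2 .
\]
It follows that $\varepsilon\ge\E[hB]\ge\eta-m/2\ge m(1-m)/2$. Hence $m\le0.113$ and $m^2/2\le\varepsilon m/(1-m)\le0.13\,\varepsilon$. As $\alpha=\varepsilon+\eta-2\E[hB]\le\varepsilon+m-\eta$, we arrive at
\begin{equation}\label{eq:sizes}
\alpha\le1.13\,\varepsilon\le0.057,\qquad \eta\le\varepsilon+\alpha\le2.13\,\varepsilon<1/9 .
\end{equation}
If $\alpha=0$, there is nothing left to prove, so let $\alpha>0$.

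\emph{Step 2. The quadratic term.} By the choice of $H$, we have $|\E[\varphi\mid X_1=x]|\le1/2$. The centred function $\chi(x)=\E[\varphi\mid X_1=x]-\E\varphi$ thus satisfies $\chi^2\le(1/2+\alpha)^2\le0.32$. Let $Z=\sum_{i\le r}\chi(X_i)$ and $V=V_1(\varphi)=\E Z^2=\E[\varphi Z]$. Then $\E Z^4\le0.32\,V+3V^2$, and H\"older's inequality gives $V^4\le\alpha^3\,\E Z^4$. So $\theta=V/\alpha$ satisfies $\theta^3\le0.32+0.171\,\theta$, which forces $\theta\le7/9$. By \eqref{eq:Psi},
\[
\Psi(\varphi,\varphi)\ge\tfrac29\alpha-(\varepsilon-\eta)^2 .
\]

\emph{Step 3. The cross term.} Let $\tilde B(x)$ be the probability that $B=1$ after a uniformly chosen set of $j$ coordinates of $x$ has been resampled. By the symmetry of $\varphi$, we have $\Psi(B,\varphi)=\E[\varphi\Lambda]$, where $\rho\zeta\Lambda=\rho B+\zeta\eta-\tilde B$.

On $\{K=0\}$ we have $1-\tilde B=(1-\eta)^\zeta$, and Taylor's formula gives
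\[
\rho\zeta\Lambda=(1-\eta)^\zeta-1+\zeta\eta\ge-\rho\zeta\eta^2 .
\]
On $\{K\ge1\}$ we have $1-\tilde B\le\zeta(1-\eta)^\zeta\le\zeta(1-\zeta\eta)$, and so $\Lambda\le\eta$. The function $\varphi$ is non-negative on the first set and non-positive on the second. Let $\alpha_+$ and $\alpha_-$ be the means of its positive and negative parts, so that $\alpha_++\alpha_-=\alpha$ and $\alpha_+-\alpha_-=\varepsilon-\eta$. Then $\Psi(B,\varphi)\ge-\eta^2\alpha_+-\eta\alpha_-$.

\emph{Step 4. Conclusion.} Expanding $\Psi(B+\varphi,B+\varphi)$ and using $\eta<1/9$, we obtain
\[
\Psi(h,h)-\psi(\varepsilon)\ge\big\{\psi(\eta)-\psi(\varepsilon)-(\varepsilon-\eta)^2\big\}+\tfrac{16}{81}\,\alpha_+ .
\]
If $\eta\ge\varepsilon$, then \eqref{eq:psi} and \eqref{eq:sizes} give $\psi(\eta)-\psi(\varepsilon)\ge\frac38(\eta^2-\varepsilon^2)\ge(\eta-\varepsilon)^2$. If $\eta<\varepsilon$, then by \eqref{eq:psi} the term in braces is at least $-2\varepsilon(\varepsilon-\eta)\ge-\alpha_+/10$. In both cases, the right-hand side is non-negative.
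\end{proof}

We conjecture that the condition $b\ge0.95$ can be removed. The constant has not been optimized.

\section{An application in extreme value statistics}
\label{sec:extremes}

Given $X_1,\dots,X_n$ and $N=n-r+1$, the sliding blocks estimator of $a=\Prob(W_0\in A)$ is $\hat a_{\mathrm{sb}}=N^{-1}\sum_{t=0}^{N-1}\ind_A(W_t)$. For $A=\{T\le x\}$, it is the empirical distribution function of the sliding block statistics, which also underlies subsampling \citep{PR94}. Theorem~\ref{theo:lags} with $w_j=\max(N-j,0)$ for $j<r$ determines its largest possible variance in finite samples.

\begin{corollary}
Let the observations be iid, let $A$ be cyclic, and let $n>r\ge2$. Then
\[
\Var(\hat a_{\mathrm{sb}})\le\frac1{N^2}\sum_{|j|<r\wedge N}(N-|j|)\big(b^{1+|j|/r}-b^2\big).
\]
Equality holds if and only if $A$ or its complement is, up to a null set, a cube of probability $b$.
\end{corollary}

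Block methods are mostly used for serially dependent data. Let $(Y_t)_t$ be a strictly stationary sequence in a Polish space whose $\beta$-mixing coefficients satisfy $\sum_\ell\beta(\ell)<\infty$. For each $r$, let $h_r$ be a measurable, permutation invariant, $\{0,1\}$-valued function defined on finite samples of any size. Write $h_r(J)$ for its value at $(Y_t)_{t\in J}$, and let $[r]=\{1,\dots,r\}$. We assume that, as $r\to\infty$,
\begin{enumerate}
\item[(i)] $\E h_r([r])\to a\in(0,1)$;
\item[(ii)] $\Prob\{h_r(J_r)\ne h_r([r])\}\to0$ whenever $J_r\subset[r]$ is a union of a bounded number of intervals and $|J_r|/r\to1$.
\end{enumerate}
Condition (ii) allows short stretches of data to be discarded. It covers every event defined by componentwise maxima, or by finitely many upper and lower order statistics, provided that these values are asymptotically unlikely to occur in any given stretch of length $o(r)$. No domain of attraction condition is imposed. The sliding and disjoint blocks estimators are
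\[
\hat a_{\mathrm{sb}}=\frac1{n-r+1}\sum_{t=0}^{n-r}h_r(t+[r]),\qquad
\hat a_{\mathrm{db}}=\frac1{\lfloor n/r\rfloor}\sum_{i=0}^{\lfloor n/r\rfloor-1}h_r(ir+[r]).
\]
An argument by maximal correlation, as in \citet{BS24}, can only bound the ratio of their asymptotic variances by $1$. The next theorem gives the optimal bound at every level.

\begin{theorem}
Assume (i) and (ii), let $b=a\vee(1-a)$, and let $n=n_r$ satisfy $n/r\to\infty$. Then
\[
\limsup_{r\to\infty}\frac{\Var(\hat a_{\mathrm{sb}})}{\Var(\hat a_{\mathrm{db}})}\le\frac{2}{\log(1/b)}-\frac{2b}{1-b}<1 .
\]
For iid observations with a continuous distribution, the bound is attained by events $\{\max\le x_r\}$ if $a\ge1/2$, and by events $\{\min\le x_r\}$ if $a\le1/2$.
\end{theorem}

At $a=1/2$, the bound is $2/\log2-2\approx0.885$. So sliding reduces the asymptotic variance at the median by more than $11\%$, whatever the statistic and the time series within this setting.

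\begin{proof}
Let $c_r(j)=\Cov\{h_r([r]),h_r(j+[r])\}$ and $\ell=\lfloor\sqrt r\rfloor$. For $j\ge r$ we have $|c_r(j)|\le\beta(j-r+1)$. Also $c_r(r)\to0$, by (ii) with $J_r=[r-\ell]$. Since the mixing coefficients are summable, it follows that
\begin{equation}\label{eq:variances}
\frac nr\Var(\hat a_{\mathrm{db}})\to b(1-b),\qquad
\frac nr\Var(\hat a_{\mathrm{sb}})=\frac2r\sum_{j=0}^{r-1}c_r(j)+o(1).
\end{equation}

If $0\le j_r=o(r)$, then by (ii) and stationarity, both $h_r([r])$ and $h_r(j_r+[r])$ equal $h_r(\{j_r+1,\dots,r\})$ with probability tending to one. A diagonal argument shows that
\[
\omega_k:=\limsup_{r\to\infty}\ \max_{0\le j\le r/k}\Prob\{h_r([r])\ne h_r(j+[r])\}\to0\qquad(k\to\infty).
\]
Fix $k\ge2$ and put $s=\lfloor r/k\rfloor$. As $|c_r(j)-c_r(j')|\le\Prob\{h_r(j+[r])\ne h_r(j'+[r])\}$, we have
\begin{equation}\label{eq:riemann}
\frac1r\sum_{j=0}^{r-1}c_r(j)\le\frac1k\sum_{i=0}^{k-1}c_r(is)+\omega_k+o(1).
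\end{equation}

Consider the sub-blocks $Z_m=(Y_t:(m-1)s<t\le ms-\ell)$ for $1\le m\le2k$. Their joint law is within total variation distance $2k\beta(\ell)=o(1)$ of that of $2k$ iid copies of $Z_1$. The value of $h_r$ at the pooled sample $Z_{i+1},\dots,Z_{i+k}$ is a symmetric function of these $k$ sub-blocks. By (ii), it equals $h_r(is+[r])$ with probability tending to one. Theorem~\ref{theo:lags}, applied to the iid copies with block length $k$ and equal weights, therefore gives
\[
\limsup_{r\to\infty}\sum_{i=0}^{k-1}c_r(is)\le\sum_{i=0}^{k-1}\big(b^{1+i/k}-b^2\big).
\]
Combining this with \eqref{eq:variances} and \eqref{eq:riemann} and letting $k\to\infty$, we obtain
\[
\limsup_{r\to\infty}\frac nr\Var(\hat a_{\mathrm{sb}})\le2\int_0^1\big(b^{1+\zeta}-b^2\big)\diff\zeta=\frac{2b(1-b)}{\log(1/b)}-2b^2 .
\]
The integrand is strictly convex, with values $b(1-b)$ at $0$ and $0$ at $1$, so the right-hand side is less than $b(1-b)$. Dividing by $b(1-b)$ proves the bound. In the two iid examples, choose $x_r$ so that the event has probability $a$. Then (i) and (ii) hold and $c_r(j)=b^{1+j/r}-b^2$ for $0\le j\le r$, so the bound is attained by \eqref{eq:variances}.
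\end{proof}

\end{document}
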